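# A Strict Hierarchy inside NL for Safe Higher-Order Datalog on Unordered Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambidis, Nomikos and Rondogiannis proved that $k$-order Datalog captures $(k-1)$-EXPTIME on ordered databases. Their theorem remains true for *safe* programs, in which no argument contains a variable of lower order than its own. We show that without the ordering it fails for safe programs, already on NL queries that second-order Datalog can express. Consider the query that asks whether a directed graph has a walk of length $\exp_j(d)$, where $d$ is the distance from its sources to its targets. For all $j,k\ge1$, a safe $k$-order program defines this query if and only if $j\le k$. In contrast, a second-order program with a single unsafe argument defines it for every $j$, and a similar second-order query has no safe definition at any order. The lower bounds come from a pumping theorem: if a safe program accepts acyclic graphs of arbitrarily large distance, then it accepts one of distance at least $n$ within $n^{O(1)}$ rounds of bottom-up evaluation, whatever its order.

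**Keywords:** Higher-Order Datalog, Safety, Inexpressibility, Recursion Schemes.

## 1 Introduction

Higher types allow a program without data constructors to count very far. Jones (2001) used this fact to characterize read-only functional programs. Charalambidis, Nomikos and Rondogiannis (2019) carried it over to logic programming and proved that $k$-order Datalog captures $(k-1)$-EXPTIME on ordered databases. Their counters are built from two resources: the successor relation of the input and partial application. When negation is added to the language, an ordering can be generated and need not be assumed (Charalambidis et al. 2025; 2026).

For positive programs the two resources interact. The standard restriction on partial application is *safety* (Damm 1982; Knapik et al. 2002), which is known to reduce the class of trees generated by recursion schemes (Parys 2012). On ordered databases safety costs nothing, because the 2019 simulation is safe apart from one predicate that is easy to replace. It is therefore natural to ask how much of the 2019 theorem survives for safe programs when the ordering is removed.

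The existing tools say little about this question. The time hierarchy theorem separates the orders only by intractable queries. Jin and Mathur (2026) study a closely related logic, whose formulas are generated by recursion schemes, and obtain their inexpressibility result on finite structures from finite-variable infinitary logic. The queries considered below belong to that logic with two variables. Afrati et al. (1995) and Dawar and Kreutzer (2008) treat such queries by pumping, but only for first-order programs. In this paper we prove a pumping theorem for safe programs of every order, with a tight tower height. Our results are the following:

- We show that the NL query "there is a walk of length $\exp_j(d)$, where $d$ is the source-to-target distance" needs order exactly $j$ among safe programs. Hence their order hierarchy is strict inside NL.
- We show that one unsafe argument brings all these queries down to order two. It also yields a second-order NL query that no safe program defines. This remains true if safety is relaxed to forbid only the capture of individual variables.
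- We show that the large counters of safe programs can always be short-circuited. If a safe program accepts acyclic graphs of unbounded distance, then it accepts one of distance at least $n$ in polynomially many rounds.

The proof uses the theory of regular cost functions. Its order reduction follows Barozzini et al. (2020), who proved that boundedness of cost automata is decidable on safe schemes. That theory compares functions only up to boundedness, which is too coarse to separate consecutive orders. We arrange every step so that it loses only a polynomial in one direction, and we observe that the loss in the other direction does not matter. The sources of the individual steps are credited where they are used.

Section 2 presents the language and Section 3 states the results. Section 4 constructs the programs and Section 5 proves the lower bounds. Section 6 lists open questions. Two lemmas about games are proved in Appendices A and B.

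## 2 Safe Higher-Order Datalog

### 2.1 The Syntax of Safe Programs

We use the language of Charalambidis et al. (2019). The base types are $\iota$ (individuals) and $o$ (truth values), both of order $0$. A *predicate type* has the form $\rho_1\to\cdots\to\rho_l\to o$, where each $\rho_i$ is $\iota$ or a predicate type other than $o$. For $l\ge1$ its order is one more than the largest order of a $\rho_i$.

Terms are built from typed constants and variables by application. An atom is a term of type $o$ or an equality $X\approx Y$ between individuals. A clause has the form $p\,V_1\cdots V_l\leftarrow E_1,\dots,E_m$, where the $V_i$ are distinct variables, the $E_i$ are atoms, and all other variables have type $\iota$. Individual constants and repeated individual variables in a head abbreviate equalities in the body. A program is a finite set of clauses. It is *$k$-order* if its constants have order at most $k$ and its variables have order at most $k-1$.

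**Definition 1.** An *argument* is a term that occurs as the right operand of an application in a clause body. It is *safe* if each of its variables has order at least that of the argument. A program is *safe* if all its arguments are safe. It is *weakly safe* if no argument of predicate type contains an individual variable.

Every safe program is weakly safe, and every first-order program is safe.

**Example 1.** In the 2019 simulation, the arguments `(pred N)` and `(cursor (pred T))` have the same type as the variables they contain, so they are safe. The argument `(base_to_higher Y)`, which converts an input position `Y` into a higher-order number, violates even weak safety.

**Remark 1.** The applications of `base_to_higher` are the only unsafe arguments of that simulation. They serve to test whether a position `Y` is equal to, or below, a number `X`. The following safe clauses perform the same tests:

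```
same 0 X  ← (is_zero X).
same Y X  ← (input J A Y), (non_zero X), (same J (pred X)).
below Y X ← (non_zero X), (same Y (pred X)).
below Y X ← (non_zero X), (below Y (pred X)).
```

Thus safe $k$-order programs still capture $(k-1)$-EXPTIME on ordered databases.

### 2.2 The Semantics of Programs

The type $\iota$ denotes a discretely ordered universe $U$, the type $o$ denotes $\mathit{false}<\mathit{true}$, and an arrow type denotes the monotone functions, ordered pointwise. Input predicates do not occur in clause heads.

The interpretation $I_0$ gives the input predicates their values and makes all other predicates empty. In $I_{m+1}$, a non-input predicate holds of a tuple if the body of one of its clauses is true in $I_m$ for some values of the remaining variables. The sequence increases to the minimum model. A program *accepts within $m$ rounds* if its propositional predicate `accept` is true in $I_m$. It *accepts* if this happens for some $m$.

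## 3 Graph Queries, Safety, and the Order of Programs

A *graph* is a finite nonempty set of nodes with a binary relation `edge` and unary relations `source` and `target`. These are the input predicates. The universe is the disjoint union of the nodes and the individual constants of the program.

The length of a directed walk is its number of edges. The *distance* of a graph is the least length of a walk from a source to a target, or $\infty$ if there is none. A program *defines* the class of graphs that it accepts.

**Definition 2.** Let $f:\mathbb N\to\mathbb N$ be nondecreasing. The query $Q_f$ consists of the graphs that have a finite distance $d$ and contain a walk of length $f(d)$.

We use the functions
$$\exp_0(n)=n,\quad \exp_{j+1}(n)=2^{\exp_j(n)},\qquad \mathrm{tow}(0)=1,\quad \mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}.$$
For each of them $Q_f$ is in NL. On a graph with $N$ nodes, guess a source-to-target walk of some length $n<N$, and then guess a walk of length $\min(f(n),N)$. This suffices because a walk of length $N$ contains a cycle.

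**Theorem 1.** *For all $j,k\ge1$, the query $Q_{\exp_j}$ is defined by a safe $k$-order program if and only if $j\le k$.*

**Theorem 2.** *Each of the queries $Q_{\exp_j}$, $j\geq 1$, and $Q_{\mathrm{tow}}$ is defined by a second-order program with one unsafe argument. No weakly safe program, of any order, defines $Q_{\mathrm{tow}}$.*

The positive claims are proved in Section 4. The negative ones follow from the next theorem, which is proved in Section 5.

**Theorem 3.** *Let $\mathsf P$ be a program that accepts acyclic graphs of arbitrarily large distance.*

1. *If $\mathsf P$ is safe and $k$-order, there is a constant $c$ such that, for every $n\ge2$, $\mathsf P$ accepts within $n^c$ rounds some acyclic graph of distance at least $n$ with at most $\exp_k(n^c)$ nodes.*
2. *If $\mathsf P$ is weakly safe, there is a constant $h$ such that, for every $n\ge2$, $\mathsf P$ accepts some acyclic graph of distance at least $n$ with at most $\exp_h(n)$ nodes.*

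Indeed, suppose that $\mathsf P$ defines $Q_f$. For every $n$ it accepts the disjoint union of a source-to-target path of length $n$ and a path of length $f(n)$, so Theorem 3 applies. An acyclic graph in $Q_f$ of distance at least $n$ has more than $f(n)$ nodes. In the first case we get $f(n)<\exp_k(n^c)$ for all $n\ge 2$, which excludes $f=\exp_j$ for $j>k$. In the second case we get $f(n)<\exp_h(n)$, which excludes $f=\mathrm{tow}$.

## 4 Programs that Find Long Walks

### 4.1 The Unsafe Second-Order Case

A program that may capture individuals can record a walk and use it as a successor relation. This goes wrong only if the walk repeats a node, and then the graph has walks of every length.

**Lemma 1.** *For $f=\mathrm{tow}$ and for $f=\exp_j$, $j\ge1$, the query $Q_f$ is defined by a second-order program with one unsafe argument.*

*Proof.* For $f=\mathrm{tow}$ we use the program below, in which the binary predicate `none` has no clauses.

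```
accept     ← (grow none Z Z).
grow S Z X ← (edge X Y), (grow (add S X Y) Z Y).
grow S Z X ← (far S Z N V), (target V), (tow S Z N M).

add S X Y X Y.
add S X Y U V ← (S U V).

far S Z Z V   ← (source V).
far S Z N1 V1 ← (S N N1), (far S Z N V), (edge V V1).

dbl S Z Z Z.
dbl S Z N1 M2 ← (S N N1), (dbl S Z N M), (S M M1), (S M1 M2).
pow S Z Z M   ← (S Z M).
pow S Z N1 M1 ← (S N N1), (pow S Z N M), (dbl S Z M M1).
tow S Z Z M   ← (S Z M).
tow S Z N1 M1 ← (S N N1), (tow S Z N M), (pow S Z M M1).
```

For $f=\exp_j$ we replace the call of `tow` in the third clause by a chain of $j$ calls of `pow`. The only unsafe argument is `(add S X Y)`.

The program accepts exactly when there is a walk $z_0,\dots,z_m$ such that the body of the third clause holds for $Z=z_0$ and $S=\{(z_i,z_{i+1}):i<m\}$.

In an acyclic graph the $z_i$ are distinct and represent the numbers $0,\dots,m$. Then `far` relates $z_n$ to the nodes reached from a source by a walk of length $n$. The predicates `dbl`, `pow` and `tow` compute $2n$, $2^n$ and $\mathrm{tow}(n)$ whenever the result is at most $m$. So the program accepts if and only if, for some $n$, there are a source-to-target walk of length $n$ and a walk of length at least $f(n)$. This is $Q_f$.

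A graph with a cycle belongs to $Q_f$ if and only if its distance $d$ is finite. Acceptance implies that $d$ is finite, because of `far`. Conversely, if $d$ is finite, take a walk of length $f(d)$. The clauses are positive, so the derivation used for distinct $z_i$ remains valid when some of them coincide. ∎

### 4.2 Safe Programs of Arbitrary Order

**Lemma 2.** *For every $k\ge1$, a safe $k$-order program defines $Q_{\exp_k}$.*

*Proof.* Let $d$ be the distance of the input. For $k=1$ take:

```
p X U V ← (target X), (edge U V).
p X U V ← (edge X Y), (p Y U W), (p Y W V).
accept  ← (source X), (p X U V).
```

By induction, if `p x u v` holds, then $x$ is at some finite distance $e$ from the targets and there is a walk of length at least $2^e$ from $u$ to $v$. Conversely, a walk of length exactly $2^e$ suffices. This proves the case $k=1$.

For $k\ge2$ put $\tau_1=\iota\to\iota\to o$ and $\tau_{i+1}=\tau_i\to\tau_i$. Below, `tw_i` has type $\tau_i$, `tw_1` stands for `edge`, and `W…` lists the remaining parameters.

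```
tw_2 R X Y  ← (R X Z), (R Z Y).
tw_i F G W… ← (F (F G) W…).                          (3 ≤ i ≤ k)
start D X   ← (source X).
next S D Y  ← (S D X), (edge X Y).
iter S F W… ← (S tw_{k-2} X), (target X), (tw_k F W…).
iter S F W… ← (iter (next S) (iter (next S) F) W…).
accept      ← (iter start tw_{k-1} … tw_1 X Y).
```

The dummy parameter `D` has type $\tau_{k-2}$. For $k=2$ it is omitted, together with the argument `tw_{k-2}`. In the clauses for `iter`, both `S` and `F` have order $k-1$. The program is therefore safe and $k$-order.

Only `accept` depends on `iter`, so we may give the auxiliary predicates their final values before computing `iter`. Let $S_i$ be the result of applying `next` to `start` $i$ times. It describes the ends of the walks of length $i$ from a source. The first clause of `iter` never applies to $S_i$ for $i<d$. In particular, if $d=\infty$ the program rejects. Assume that $d$ is finite.

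Let powers denote composition. We have $\mathtt{iter}\,S_d\sqsupseteq \mathtt{tw}_k$ and $\mathtt{iter}\,S_i\sqsupseteq(\mathtt{iter}\,S_{i+1})^2$, hence $\mathtt{iter}\,S_0\sqsupseteq \mathtt{tw}_k^{2^d}$. Moreover $\mathtt{tw}_i^M(\mathtt{tw}_{i-1})=\mathtt{tw}_{i-1}^{2^M}$. So the relation tested by `accept` contains $\mathtt{edge}^{\exp_k(d)}$, and every graph in $Q_{\exp_k}$ is accepted.

For the converse, let $H_1$ be the positive integers. Let $H_{i+1}$ consist of the monotone maps $\varphi:H_i\to H_i$ with $\varphi(\xi)\ge\xi$, ordered pointwise. Define $\lhd$ between values of type $\tau_i$ and elements of $H_i$ as follows:

- $R\lhd m$ if every pair in $R$ is joined by a walk of length at least $m$;
- $F\lhd\varphi$ if $G\lhd\xi$ always implies $F\,G\lhd\varphi(\xi)$.

This relation is preserved by joins on the left, including the empty join, and by decreasing the right side. Put $t_1=1$, $t_2(m)=2m$, and $t_i(\varphi)=\varphi\circ\varphi$ for $i\ge3$. Then $t_i\in H_i$ and $\mathtt{tw}_i\lhd t_i$.

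Let $e_i=2^{\max(d-i,0)}$. By induction on the rounds, $\mathtt{iter}\,S_i\lhd t_k^{e_i}$ for all $i$. The first clause applies only when $e_i=1$, and the second gives the bound $t_k^{2e_{i+1}}\ge t_k^{e_i}$. Hence the relation $R$ tested by `accept` satisfies $R\lhd t_k^{2^d}(t_{k-1})\cdots(t_1)=\exp_k(d)$. Every accepted graph is therefore in $Q_{\exp_k}$. ∎

## 5 Safe Programs and Small Acyclic Graphs

We now prove Theorem 3. We first describe the $m$-th round of a program by a formula generated by a recursion scheme. We then estimate, by a game on that formula, the largest distance of an acyclic graph that satisfies it. Finally, we lower the order of the scheme without changing $m$.

### 5.1 From Programs to Recursion Schemes

Consider simple types over a single ground type $\gamma$ of order $0$. A *scheme* $\mathcal G$ has a finite ranked alphabet of terminals, including a leaf $\bot$, and finitely many typed nonterminals, including a ground start symbol $Z$. Each nonterminal has one rule $F\,\bar V=E$, where $E$ is an applicative term of type $\gamma$ over $\bar V$, the nonterminals, and fully applied terminals.

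The order of $\mathcal G$ is the largest order of a nonterminal. We call $\mathcal G$ *safe* if, in every argument of the form $h\,E_1\cdots E_l$ with $h$ a symbol, each $E_i$ has order at least that of the whole argument.

Define $F^0\,\bar V=\bot$, and define $F^{m+1}\,\bar V$ as $E$ with every nonterminal $H$ replaced by $H^m$. We write $\mathcal G_m$ for the finite tree denoted by $Z^m$.

Fix variables $x_1,\dots,x_r$ and let $C$ be the set of individual constants of the program. A *formula* is a tree over the following terminals:

- the leaves $\top$, $\bot$, $\mathtt{edge}(x_i,x_j)$, $\mathtt{source}(x_i)$, $\mathtt{target}(x_i)$, $x_i\approx x_j$, and $x_i\approx c$ for $c\in C$;
- the binary symbols $\wedge$ and $\vee$;
- the unary symbols $\exists x_i$ and $[\theta]$, where $\theta$ maps variables to variables.

A formula denotes a set of valuations $u:\{x_1,\dots,x_r\}\to U$. Here $u$ satisfies $[\theta]\varphi$ if $u\circ\theta$ satisfies $\varphi$. Schemes that generate formulas are the subject of Jin and Mathur (2026).

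**Lemma 3.** *For every weakly safe $k$-order program $\mathsf P$ there is a scheme $\mathcal G$ of order at most $k-1$, generating formulas, with the following properties. If $\mathsf P$ accepts a graph, then some $\mathcal G_m$ is satisfiable in it. If $\mathcal G_m$ is satisfiable in a graph, then $\mathsf P$ accepts it within $m$ rounds. If $\mathsf P$ is safe, so is $\mathcal G$.*

*Proof.* First move all individual constants into equalities $X\approx c$. Then, innermost first, replace each non-variable argument $E$ of predicate type by $p_E\,\bar V$, where $\bar V$ lists its variables, and add the clause $p_E\,\bar V\,\bar W\leftarrow E\,\bar W$. This preserves the order bound and the meaning of the old predicates, and it can only delay their facts. By weak safety, $\bar V$ contains only predicate variables. If $\mathsf P$ is safe, their orders are at least that of $E$.

Choose $r\ge1$ at least as large as every arity and every number of variables in a clause. Translate predicate types by deleting all parameters of type $\iota$ and replacing $o$ by $\gamma$, at every depth. This lowers each positive order by one.

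In a clause, name the individual parameters $x_1,\dots,x_l$ in order, and name the other individual variables $x_{l+1},x_{l+2},\dots$. Input atoms and equalities become leaves. Any other atom has a head $h$, predicate arguments $\bar A$, and individual arguments $y_1,\dots,y_e$. It becomes $[\theta](h\,\bar A)$, where $\theta(x_i)=y_i$ for $i\le e$ and $\theta$ fixes the other variables. Conjoin the atoms and quantify $x_{l+1},\dots,x_r$. The rule of a predicate is the disjunction of its translated clauses, or $\bot$ if there are none. No partial application supplies an individual, so the scheme is well typed. It is safe if $\mathsf P$ is.

Interpret $\gamma$ by sets of valuations. Relate a predicate value $f$ to a value $f'$ of the translated type if the following holds for all related predicate arguments $\bar a,\bar a'$ and all valuations $u$: the value $f$ is true of $\bar a$ and the individuals $u(x_1),u(x_2),\dots$, placed in their respective positions, exactly when $u\in f'\,\bar a'$. Partial application to related predicate values preserves this relation. By induction on $m$, the value of each non-input predicate $p$ in round $m$ of the modified program is related to $p^m$. Take `accept` as the start symbol. ∎

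### 5.2 Measuring Distance by a Game

A *selection* of a formula is obtained by replacing every disjunction by one of its two operands. A formula is satisfiable in a structure if and only if one of its selections is.

Let $\varphi$ be a formula without disjunctions. Take a copy of $x_1,\dots,x_r$ for each node of $\varphi$, and *link* the copies that must be equal:

- at $\wedge$, link each variable to the same variable of both children;
- at $\exists x_j$, do the same for all variables except $x_j$;
- at $[\theta]$, link $x_i$ in the child to $\theta(x_i)$ in the parent;
- at a leaf $x_i\approx x_j$, link its copies of $x_i$ and $x_j$.

Satisfying $\varphi$ means giving values to the classes of linked copies so that every leaf is true.

The *network* of $\varphi$ has the copies and two further vertices $s,t$. Links are arcs of weight $0$ in both directions. An `edge` leaf gives an arc of weight $1$, a `source` leaf gives an arc of weight $0$ from $s$, and a `target` leaf gives an arc of weight $0$ to $t$.

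Let $B$ be the structure on $\mathbb Q\cup C$ in which `edge` is the order $<$ of $\mathbb Q$ and every rational is both a source and a target. If $\varphi$ is satisfiable in $B$, let $\mathrm{val}(\varphi)$ be the distance from $s$ to $t$ in its network. Otherwise let $\mathrm{val}(\varphi)=0$. For an arbitrary formula $T$, let $\mathrm{val}(T)$ be the maximum over its selections.

**Lemma 4.** *Let $n\ge1$. If $T$ is satisfiable in an acyclic graph of distance at least $n$, then $\mathrm{val}(T)\ge n$. Conversely, if $\mathrm{val}(T)\ge n$, then $T$ is satisfiable in such a graph with at most $r|T|$ nodes.*

*Proof.* Take a selection that is satisfiable in the graph. A topological numbering shows that it is satisfiable in $B$. Every path from $s$ to $t$ in its network maps to a source-to-target walk whose length is the weight of the path. So its value is at least $n$.

Conversely, take a selection of value at least $n$ and a satisfying assignment $\alpha$ in $B$. Form a graph whose nodes are the classes of linked copies and whose facts are given by the input leaves. It is acyclic because $\alpha$ increases along its edges, and its distance is the value of the selection. To satisfy the selection, send a class to its $\alpha$-value if that is a constant, and to itself otherwise. ∎

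For functions $f,g$ from trees to $\mathbb N\cup\{\infty\}$, write $g\preceq f$ if
$$g\le P(f)\quad\text{and}\quad f\le\beta(g)$$
for some nondecreasing polynomial $P$ and some nondecreasing function $\beta:\mathbb N\to\mathbb N$, both extended by $\infty\mapsto\infty$. This relation is transitive. Only one of its two bounds has to be polynomial.

A *min–max evaluation* assigns to each disjunction-free formula $\varphi$ a vector $(\varphi(q))_{q\in K}$ over $\mathbb N\cup\{\infty\}$, where $K$ is finite. Each coordinate at a node is computed from the coordinates of its children by an expression in $\min$, $\max$, $+1$, $0$ and $\infty$. The expression depends only on the coordinate and the terminal. All coordinates of $\bot$ are $0$.

**Lemma 5.** *There is a min–max evaluation with a coordinate $q_0$ such that $\varphi(q_0)\le\mathrm{val}(\varphi)\le2^{\varphi(q_0)}-1$ for every disjunction-free $\varphi$.*

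*Proof.* The valuations in $B$ fall into finitely many orbits under the automorphisms of $(\mathbb Q,<)$. For each orbit take a coordinate that is $\infty$ if the orbit satisfies $\varphi$, and $0$ otherwise. These coordinates are computed by $\min$ at $\wedge$, by $\max$ at $\exists x_i$, and by copying at $[\theta]$.

Next consider the network distances between $s$, $t$ and the root copies of the variables. A shortest path splits into arcs added at the root and paths between such vertices of the children. Each distance is therefore a fixed expression in $\min$, $+$, $0$, $1$, $\infty$ and the distances of the children.

Represent a number $x$ by a pair $(x',x^+)$ such that $x'\le x\le2^{x'}-1$, where $x^+=\infty$ if $x>0$ and $x^+=0$ otherwise. The constants $0,1,\infty$ are represented by $(0,0),(1,\infty),(\infty,\infty)$, and minima are taken componentwise. Represent $x+y$ by
$$\bigl(\max\{x',\ y',\ \min(x'+1,y^+),\ \min(y'+1,x^+)\},\ \ \max(x^+,y^+)\bigr).$$
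If one summand is $0$, this is the pair of the other. If both are positive, the first component is $\max(x',y')+1$. In both cases the invariant is preserved.

Let $q_0$ be the minimum of two quantities: the first component for the distance from $s$ to $t$, and the maximum of the orbit coordinates. If $\varphi$ contains $\bot$, all its orbit coordinates are $0$, so our convention for $\bot$ does no harm. ∎

**Definition 3.** A *game* $\Gamma$ over a ranked alphabet consists of:

- a finite set of states, one of them initial, and a finite set of labels;
- for each state and terminal, a *local game*. This is a finite tree whose inner nodes belong to the players Max and Min, and whose leaves are **stop**, **win**, or triples $(\ell,q,i)$ of a label, a state and a child index. The local game of $\bot$ is always **stop**;
- a nondeterministic finite *scoring automaton* over the labels, some of whose transitions are marked.

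A play on a finite tree $T$ starts at the root in the initial state. At each node the players descend through the local game. A triple $(\ell,q,i)$ outputs $\ell$ and moves to child $i$ in state $q$.

At **win** the payoff is $\infty$. At **stop** it is the *score* of the output word, namely the largest number of marked transitions in a run of the scoring automaton on a prefix of that word. We write $\Gamma(T)$ for the minimax payoff.

**Lemma 6.** *There is a game $\Gamma$ on formulas such that $\Gamma\preceq\mathrm{val}$.*

Appendix A derives this from Lemma 5.

### 5.3 Lowering the Order

We use the decomposition of safe schemes due to Damm (1982). Let $\Sigma$ be a ranked alphabet and let $e\ge1$ bound its ranks. The alphabet $\Sigma'$ has the symbols of $\Sigma$ as leaves, further leaves $\square_1,\dots,\square_e$ called *holes*, and one symbol $@$ of rank $e+1$. Define
$$\mathrm{sub}(\square_i)=\square_i,\qquad \mathrm{sub}(a)=a(\square_1,\dots,\square_{\mathrm{rank}(a)}),$$
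$$\mathrm{sub}(@(t_0,\dots,t_e))=\mathrm{sub}(t_0)[\square_i:=\mathrm{sub}(t_i)]_{1\le i\le e}.$$
Let $\mathrm{yield}(t)$ be $\mathrm{sub}(t)$ with its remaining holes replaced by $\bot$.

**Lemma 7.** *For every safe scheme $\mathcal G$ of order $j\ge1$ over $\Sigma$, and for $e$ large enough, there is a safe scheme $\mathcal G'$ of order $j-1$ over $\Sigma'$ such that $\mathrm{yield}(\mathcal G'_m)=\mathcal G_m$ for all $m$. Moreover, every safe scheme of order $j\ge0$ satisfies $|\mathcal G_m|\le\exp_{j+1}(O(m))$.*

*Proof.* Let $e$ also bound the arities of all types involved in $\mathcal G$. Delete all ground parameters from these types, at every depth. By safety, a non-ground argument has no ground subterm, so it can be kept unchanged.

In a rule, translate the $i$-th ground parameter to $\square_i$. Any other ground term has a head $h$, non-ground arguments $\bar A$, and ground arguments $E_1,\dots,E_l$. Translate it to $@(h\,\bar A,E_1',\dots,E_l',\bot,\dots,\bot)$, where $E_i'$ is the translation of $E_i$. All positive orders drop by one, so the result is safe and has order $j-1$.

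Relate a value $f$ over $\Sigma$-trees to a value $f'$ over $\Sigma'$-trees if the following holds for all related non-ground arguments $\bar a,\bar a'$ and all trees $\bar t$: applying $f$ to $\bar a$ and $\bar t$ gives $\mathrm{sub}(f'\bar a')$ with its holes filled by $\bar t,\bot,\dots,\bot$. The equation for $@$ shows that the translation of ground terms respects this filling. By induction on $m$, each $F^m$ is related to its translation. For the start symbol this is the required equation.

At order $0$, the tree $\mathcal G_m$ has height $O(m)$ and size $2^{O(m)}$. The height of $\mathrm{yield}(t)$ is at most $|t|$, so its size is $2^{O(|t|)}$. The size bound follows by induction on $j$. ∎

**Lemma 8.** *For every game $\Gamma$ over $\Sigma$ there is a game $\Gamma'$ over $\Sigma'$ such that $\Gamma'\preceq\Gamma\circ\mathrm{yield}$.*

This is proved in Appendix B. Say that a function $f$ is *tame for* $\mathcal G$ if one of the following holds: the values $f(\mathcal G_m)$ have a finite bound, or there is a constant $c$ such that for every $n\ge2$ some $m\le n^c$ has $f(\mathcal G_m)\ge n$.

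If $g\preceq f$ and $g$ is tame, then $f$ is tame. Indeed, if $f$ is unbounded on the trees $\mathcal G_m$, then so is $g$. Hence $g(\mathcal G_m)>P(n)$ for some $m$ polynomial in $n$, and this forces $f(\mathcal G_m)>n$. The growth of $\beta$ plays no role.

**Lemma 9.** *Every game is tame for every safe scheme over its alphabet.*

*Proof.* We use induction on the order of $\mathcal G$.

Suppose that the order is $0$, and fix $n$. The *record* of a word is "done" if its score is at least $n$. Otherwise it lists, for each state of the scoring automaton, the largest number of marks on a run ending there, or the absence of such a run. There are $n^{O(1)}$ records, and each label updates the record deterministically.

Let $X_m$ be the set of triples (nonterminal $F$, state, record) from which Max can force "done" or **win** on the tree $F^m$. The set $X_{m+1}$ is a monotone function of $X_m$, and this function does not depend on $m$. Since play stops at $\bot$, the set $X_0$ consists of the triples with record "done", so $X_0\subseteq X_1$. The sequence therefore increases and is constant after $n^{O(1)}$ steps. If $\Gamma(\mathcal G_m)\ge n$ for some $m$, then this holds for some $m\le n^{O(1)}$.

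For positive order, take $\mathcal G'$ and $\Gamma'$ from Lemmas 7 and 8. By induction $\Gamma'$ is tame for $\mathcal G'$, and hence so is $\Gamma\circ\mathrm{yield}$. Since $\mathrm{yield}(\mathcal G'_m)=\mathcal G_m$, the game $\Gamma$ is tame for $\mathcal G$. ∎

### 5.4 Obtaining the Small Graphs

*Proof of Theorem 3.* Take $\mathcal G$ from Lemma 3. By the hypothesis and Lemma 4, the values $\mathrm{val}(\mathcal G_m)$ have no finite bound.

Suppose that $\mathsf P$ is safe. By Lemmas 6 and 9, $\mathrm{val}(\mathcal G_m)\ge n$ for some $m\le n^{O(1)}$. By Lemma 7, $|\mathcal G_m|\le\exp_k(O(m))$. Lemma 4 gives an acyclic graph of distance at least $n$, with at most $r|\mathcal G_m|$ nodes, in which $\mathcal G_m$ is satisfiable. By Lemma 3, $\mathsf P$ accepts this graph within $m$ rounds. This proves part 1.

Now suppose only that $\mathsf P$ is weakly safe. Truncate the coordinates of Lemma 5 at $n$. The truncated vector of a node is determined by those of its children. Interpret a formula by the set of truncated vectors of its $\bot$-free selections. Then $\bot$ is the empty set, $\vee$ is union, and all terminals are monotone.

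The values of the $F^m$ form an increasing fixpoint iteration in a lattice whose size is bounded by a fixed tower of exponentials in $n$. Hence $\mathrm{val}(\mathcal G_m)\ge n$ for some $m$ bounded by such a tower.

The tree $\mathcal G_m$ is the normal form of a simply typed $\lambda$-term of size $2^{O(m)}$ whose subterms have bounded order. For bounded order, the size of a normal form is at most a fixed tower of exponentials in the size of the term (see Beckmann 2001). Lemmas 3 and 4 now give part 2. ∎

Together with Section 4, this completes the proofs of Theorems 1 and 2.

**Remark 2.** The lower bounds in Theorems 1 and 2 persist if programs may also use the complements of the input relations and an arbitrary linear order on the nodes, given *without* its successor relation.

To see this, equip acyclic graphs with topological orders. Replace $\mathbb Q$ in $B$ by the Fraïssé limit of the finite graphs so ordered, which again has finitely many orbits of valuations. The new leaves add no arcs to the network. In the converse part of Lemma 4, order the classes according to $\alpha$, breaking ties and placing the constant-valued classes arbitrarily. The negative leaves remain true because $\alpha$ preserves every fact of the constructed graph. The rest of the proof is unchanged.

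## 6 Future Work

For weakly safe programs, Theorem 3 does not determine the height of the tower. We do not know whether such a program of order less than $j$ can define $Q_{\exp_j}$. Extending Lemma 9 to unsafe schemes would be the main step towards a negative answer. The obstacle is that a hole may then refer to a distant substitution, so the finite summaries of Appendix B no longer suffice.

A related question is whether safe and weakly safe programs define the same queries on unordered databases. By Remark 1 they agree on ordered ones, and by Theorem 2 both fall short of unrestricted programs without the ordering.

## References

Afrati, F., Cosmadakis, S. S., and Yannakakis, M. 1995. On Datalog vs. polynomial time. *Journal of Computer and System Sciences 51*.

Barozzini, D., Clemente, L., Colcombet, T., and Parys, P. 2020. Cost automata, safe schemes, and downward closures. In *ICALP*.

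Beckmann, A. 2001. Exact bounds for lengths of reductions in typed λ-calculus. *Journal of Symbolic Logic 66*.

Bernet, J., Janin, D., and Walukiewicz, I. 2002. Permissive strategies: from parity games to safety games. *RAIRO Theoretical Informatics and Applications 36*.

Blumensath, A., Colcombet, T., Kuperberg, D., Parys, P., and Vanden Boom, M. 2014. Two-way cost automata and cost logics over infinite trees. In *CSL-LICS*.

Bojańczyk, M. 2015. Star height via games. In *LICS*.

Charalambidis, A., Nomikos, C., and Rondogiannis, P. 2019. The expressive power of higher-order Datalog. *Theory and Practice of Logic Programming 19*. arXiv:1907.09820.

Charalambidis, A., Kostopoulos, B., Nomikos, C., and Rondogiannis, P. 2025. The power of negation in higher-order Datalog. arXiv:2507.20251.

Charalambidis, A., Kostopoulos, B., and Rondogiannis, P. 2026. From time to space: the impact of linearity in higher-order Datalog. arXiv:2606.02394.

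Colcombet, T. and Fijalkow, N. 2016. The bridge between regular cost functions and omega-regular languages. In *ICALP*.

Colcombet, T. and Löding, C. 2010. Regular cost functions over finite trees. In *LICS*.

Damm, W. 1982. The IO- and OI-hierarchies. *Theoretical Computer Science 20*.

Dawar, A. and Kreutzer, S. 2008. On Datalog vs. LFP. In *ICALP*.

Jin, Z. and Mathur, U. 2026. Higher-order generation of first-order theories. arXiv:2611.34714.

Jones, N. D. 2001. The expressive power of higher-order types or, life without CONS. *Journal of Functional Programming 11*.

Knapik, T., Niwiński, D., and Urzyczyn, P. 2002. Higher-order pushdown trees are easy. In *FoSSaCS*.

Parys, P. 2012. On the significance of the collapse operation. In *LICS*.

Piterman, N. 2007. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science 3*.

Simon, I. 1990. Factorization forests of finite height. *Theoretical Computer Science 72*.

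Vardi, M. Y. 1998. Reasoning about the past with two-way automata. In *ICALP*.

## Appendix A: Proof of Lemma 6

We let Min keep a set of cheapest runs, as in Bojańczyk (2015). Take the evaluation of Lemma 5, and let $v(T)$ be the maximum of $\varphi(q_0)$ over the selections $\varphi$ of $T$. Then $v\preceq\mathrm{val}$, so it suffices to construct $\Gamma\preceq v$.

By distributivity, each expression of the evaluation is a maximum of *terms*. A term is the minimum of a finite set of *items*, with $\min\emptyset=\infty$. An item is either a constant $w\in\mathbb N$ or has the form "$w$ plus coordinate $q'$ of child $i$". Let $W\ge1$ bound all the weights $w$.

The states of $\Gamma$ are the nonempty sets $S\subseteq K$, and the initial state is $\{q_0\}$. Labels are sets of triples $(q,w,q')$. At $\bot$ the play stops. At $\vee$, Max chooses a child, the state is kept, and the label is $\{(q,0,q):q\in S\}$.

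At any other terminal, Max chooses one term for each $q\in S$. Min then has the following options:

- He may **stop**, if a chosen term has a constant item.
- He may choose a child $i$ and a nonempty set $\ell$ of triples $(q,w,q')$, where $q\in S$ and the term chosen for $q$ contains the item "$w$ plus coordinate $q'$ of child $i$". The label is $\ell$, and the new state is the set of its third components.

If he has no option, the outcome is **win**.

The scoring automaton has state set $K$ and initial state $q_0$. On the label $\ell$ it moves from $q$ to $q'$ for each $(q,w,q')\in\ell$, and this transition is marked if $w>0$. The weight of a run is the sum of its values $w$. Every element of the current set $S$ is the end of some run. Fix $T$ and write $v=v(T)$. We prove that
$$\Gamma(T)\le v\le W(\Gamma(T)+1).$$

*The first inequality.* Assume that $v$ is finite. Min maintains a function $c:S\to\{0,\dots,v\}$ with two properties. Every run ending in $q$ has weight $c(q)$. Every selection $\varphi$ of the current subtree satisfies
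$$\min_{q\in S}\,(c(q)+\varphi(q))\le v. \tag{$*$}$$
These hold initially with $c(q_0)=0$, and they are preserved at $\vee$.

At another terminal, Min stops if he can. Otherwise no chosen term has a constant item. Let $c_i(q')$ be the least value $c(q)+w$ over the items of the chosen terms that refer to coordinate $q'$ of child $i$, or $\infty$ if there is none.

Suppose that every child $i$ had a selection $\varphi_i$ with $c_i(q')+\varphi_i(q')>v$ for all $q'$. Together these selections would violate $(*)$, because each coordinate is at least its chosen term. So some child $i$ satisfies $(*)$ with $c_i$. Min moves to that child and keeps one minimizing triple for each $q'$ with $c_i(q')\le v$. Both properties are preserved. Thus the play never reaches **win**, and every run has at most $v$ marks.

*The second inequality.* Max follows a selection that attains $v$, and she always chooses terms that attain their maxima. If a run of weight $c$ ends in $q$ and $\varphi$ is the current part of her selection, then $c+\varphi(q)\ge v$. The play can stop only if $\varphi(q)\le W$ for some $q\in S$. In that case some run has weight at least $v-W$, and so it has at least $v/W-1$ marks. If $v=\infty$ the play cannot stop, and it ends in **win**. ∎

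## Appendix B: Proof of Lemma 8

We first simplify the payoff and then give Min a positional strategy. After that we remove the upward moves caused by substitution, following the method of Vardi (1998) and Blumensath et al. (2014).

### B.1 Passing to Priorities

The connection with infinite words used in this step is due to Colcombet and Fijalkow (2016). We need two classical theorems.

- Every Büchi automaton is equivalent to a complete deterministic parity automaton (see Piterman 2007). We place priorities $1,\dots,D$ on transitions, and a run accepts if the largest priority seen infinitely often is even.
- For every morphism from words to a finite monoid there is a constant $H$ such that every nonempty word has a factorization tree of height at most $H$ in which the children of any node of degree at least three all have the same idempotent image (Simon 1990). Hence, for $n\ge2$, a word longer than $n^H$ has $n+1$ consecutive nonempty factors with the same idempotent image.

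Read a scoring automaton as a Büchi automaton that accepts when infinitely many transitions are marked. We claim that *if two scoring automata $\mathcal B_1,\mathcal B_2$ accept the same infinite words, then each score is bounded by a polynomial in the other.*

Use the morphism that records, for each pair of states of $\mathcal B_2$, whether a word labels a path between them and whether it labels a path with a mark. Let $N>n^H$, and suppose that a word has $\mathcal B_1$-score greater than $|\mathcal B_1|N$. Some state is entered by $N+1$ marked transitions of one run. So the word has a prefix $u\,v_1\cdots v_N$ in which $u$ leads to that state and each $v_i$ labels a marked loop on it.

Treat the $v_i$ as letters. We obtain consecutive products $y_0,\dots,y_n$ of them with the same idempotent image. Let $u'$ be the prefix that precedes $y_0$. The word $u'y_0^\omega$ is accepted by $\mathcal B_1$, and hence by $\mathcal B_2$. Therefore some state of $\mathcal B_2$ is reached by $u'y_0^i$ and has a marked loop on $y_0^j$, for some $i,j\ge1$. By idempotence it is reached by $u'y_0$ and has a marked loop on each of $y_1,\dots,y_n$. The $\mathcal B_2$-score is thus at least $n$. The claim follows by symmetry.

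The *parity score* of a sequence of priorities is the largest number of occurrences of an even priority $p$ in a factor with no priority above $p$. Let $\mathcal D$ be a deterministic parity automaton equivalent to the scoring automaton of $\Gamma$. Consider the automaton that simulates $\mathcal D$ and at some point guesses an even $p$, after which it marks $p$ and blocks on larger priorities. It accepts the same infinite words, and its score is the parity score of the run of $\mathcal D$.

Add the state of $\mathcal D$ to the state of $\Gamma$, and output priorities in place of labels. By the claim, this changes the value only polynomially in each direction. We may therefore assume that *the labels of $\Gamma$ are priorities and its score is the parity score*.

### B.2 A Positional Strategy for Min

Let $t$ be a $\Sigma'$-tree. The game on $\mathrm{yield}(t)$ can be played on $t$ itself. The position $(v,q)$ means "enter node $v$ in state $q$". The position $(v,q,i)$ means "leave $v$ in state $q$ through hole $i$". The moves are as follows.

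- At a hole $\square_i$, go from $(v,q)$ to $(v,q,i)$.
- At a leaf $a\in\Sigma$, play the local game of $q$ and $a$. A triple $(p,q',i)$ outputs $p$ and leads to $(v,q',i)$.
- At a node $@$ with children $v_0,\dots,v_e$, go from $(v,q)$ to $(v_0,q)$, from $(v_0,q,i)$ to $(v_i,q)$, and from $(v_j,q,i)$ to $(v,q,i)$ for $j\ge1$.
- On leaving the root, stop.

This arena is finite and acyclic, and a play enters each node at most once. By the definition of $\mathrm{sub}$, its unfolding is the game on $\mathrm{yield}(t)$ with additional forced moves.

We claim that *if its value $g$ is finite, then Min has a positional strategy whose payoff is below $(g+2)^{D+1}$.* The argument is the counter construction of Bernet et al. (2002); see also Colcombet and Löding (2010).

Put $n=g+2$. Maintain an integer $z$, initially $0$. An odd priority $p$ replaces $z$ by $\lfloor z/n^p\rfloor n^p$, and an even priority $p$ replaces it by $(\lfloor z/n^p\rfloor+1)n^p$. Say that $z$ *overflows* if it reaches $n^{D+1}$.

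On a play of payoff at most $g$, the base-$n$ digit of $z$ at an even position $p$ counts the occurrences of $p$ since the last larger priority, and the other digits are $0$. So there is no overflow. Conversely, on a factor with no priority above an even $p$, the number $\lfloor z/n^p\rfloor$ never decreases and grows at every occurrence of $p$. So a parity score of at least $n^{D+1}$ causes an overflow.

Thus Min can avoid both overflow and **win**. All updates are monotone in $z$, so at each position the values of $z$ from which he can do so form an initial segment. At each of his positions, fix a move that works for the largest such value. It also works for all smaller values. This strategy is positional and proves the claim.

### B.3 The Game $\Gamma'$

A *traversal* of $v$ is a path from a position $(v,q)$ to a position $(v,q',i)$. Its *profile* is $(q,p,q',i)$, where $p$ is its largest priority, or $1$ if it outputs none.

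A state of $\Gamma'$ is a *summary* $(S,R)$, where $S$ is a set of states of $\Gamma$ and $R$ is a set of profiles. Initially $S$ contains just the initial state of $\Gamma$, and $R$ contains all profiles. The local games in state $(S,R)$ are the following.

- At $\square_i$, the outcome is **stop** if $(q,1,q,i)\in R$ for all $q\in S$. Otherwise it is **win**.
- At a leaf $a\in\Sigma$, the outcome is **stop** if, for every $q\in S$, Min can force the local game of $q$ and $a$ to end in **stop** or in a triple $(p,q',i)$ with $(q,p,q',i)\in R$. Otherwise it is **win**. In particular, the outcome at $\bot$ is **stop**.
- At $@$, Min declares summaries $(S_j,R_j)$ for $0\le j\le e$, with $S\subseteq S_0$. Whenever $q\in S$ and $(q,p,q',j)\in R_0$, he must have $q'\in S_j$. If moreover $(q',p',q'',i)\in R_j$, he must have $(q,\max(p,p'),q'',i)\in R$. Max then chooses a child $j$, and play continues there in state $(S_j,R_j)$.

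The label of this last move consists of two sets of arcs with priorities. *Down arcs* lead from the entries of the parent to the entries of the chosen child. *Up arcs* lead from the exits of that child to the exits of the parent.

| Child | Down arcs | Up arcs |
|---|---|---|
| $j=0$ | $q\xrightarrow{1}q$ | $(q,i)\xrightarrow{p}(q',i')$ for $(q,p,q',i')\in R_i$ |
| $j\ge1$ | $q\xrightarrow{p}q'$ for $(q,p,q',j)\in R_0$ | $(q,i)\xrightarrow{1}(q,i)$ |

A word of labels thus describes two layered graphs. Its score is the largest parity score of a path in either graph, starting anywhere. A scoring automaton computes this value. It waits, guesses a vertex and an even $p$, and then follows arcs of priority at most $p$, marking those of priority $p$. It follows up arcs backwards.

### B.4 Comparing the Two Games

Let $g=\Gamma(\mathrm{yield}(t))$ and $g'=\Gamma'(t)$.

**First bound: $g'\le(g+2)^{D+1}$.** Assume that $g$ is finite, and let $\sigma$ be the positional strategy of Section B.2. Let $S_v$ be the set of states in which plays consistent with $\sigma$ enter $v$. Let $R_v$ be the set of profiles of consistent traversals of $v$ from these states. Since $\sigma$ is positional, consistent paths can be concatenated. Hence Min may declare these summaries, and with them he passes every test at a leaf.

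Consider a path in one of the layered graphs that has $N\ge1$ arcs of an even priority $p$ and none of larger priority. Trim it so that it begins with an arc of priority $p$. This arc comes from some $R_v$, so it starts at a position that is reachable under $\sigma$. Replace each arc by the forced moves or the traversal that it represents. We obtain a part of a play consistent with $\sigma$ that has at least $N$ occurrences of $p$ and no larger priority. Therefore $N<(g+2)^{D+1}$.

**Second bound: $g\le4^{g'+2}$.** Assume that $g'$ is finite, and fix an optimal strategy of Min in $\Gamma'$. Max chooses only directions, so this strategy assigns one summary $(S_v,R_v)$ to every node of $t$. All the tests at the leaves succeed. In the arena of Section B.2, let Min use the local strategies provided by these tests.

By induction on the subtree of $v$, a consistent play that enters $v$ in a state of $S_v$ has three properties. It enters each descendant $u$ only in a state of $S_u$. It does not reach **win** inside $v$. If it leaves $v$, the profile of its traversal belongs to $R_v$.

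Take a segment of a consistent play with $N\ge1$ occurrences of an even priority $p$ and no larger priority. These occurrences arise at $N$ distinct leaves of $t$, which we call *red*. A play visits at most two children of any node. Hence some branch, ending in a red leaf $\lambda$, has at least $\log_2N$ side subtrees that contain red leaves.

Each of these subtrees is visited either before or after $\lambda$. One of the two cases holds for $h\ge\frac12\log_2N$ of them. Among those $h$ subtrees, discard the first and the last in time. The others are traversed completely within the segment, as are all side subtrees visited between them. All these traversals have largest priority at most $p$, and at least $h-2$ of them have largest priority exactly $p$.

Their profiles belong to the declared summaries. Together with arcs of priority $1$, they form a path of down arcs if they precede $\lambda$, and a path of up arcs if they follow it. By choosing the branch to $\lambda$, Max therefore scores at least $h-2$ in $\Gamma'$. Thus $h\le g'+2$ and $N\le4^{g'+2}$.

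The first bound is polynomial, so the two bounds give $\Gamma'\preceq\Gamma\circ\mathrm{yield}$. ∎
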